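\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\fin}{\hfill$\star$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Risk Certification and Design \\ Under Adaptive Training-Time Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an adversary moves every training point by at most $h$. If the points are moved by a rule fixed in advance, the risk of a convex design can be certified by enlarging the adversarial regions by $h$, and the design competes with those that withstand an extra radius $2h$. We study adversaries that inspect the training set before acting, and find that the factor $2$ is replaced by a factor proportional to the number $d$ of design variables. Below $d-2$, no algorithm succeeds, even for linear constraints, unless the sample size grows linearly with the number $b$ of bits in a data point. At $2d+2$, a coordinate-wise search needs a sample size that is only logarithmic in $b$, and its risk is certified without test data. At $3^d+1$, the sample size depends on $d$ alone, in every metric space. We also prove that, for Euclidean and sup-norm attacks, no constant factor avoids a sample size linear in the dimension of the data.
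\end{abstract}

\noindent
\textbf{Keywords:} Adversarial Learning, Data Poisoning, Statistical Risk, Scenario Approach, Sample Compression.

\section{Introduction}

The scenario approach certifies the risk of a convex design using the data from which the design was computed, \cite{CalCam05,CamGar08,GarCam22}. The number of data points it requires depends on the number $d$ of design variables, and not on the size or structure of the space in which the data live. Campi, Car\`e, Crespo, Garatti and Ramponi, \cite{Source}, have extended this theory to \emph{deployment-time} attacks, in which a new observation is perturbed within a radius $r$. Their certificates have since been extended to other requirements in \cite{CareCamGar26} and made simultaneous over all radii in \cite{Cal26}. These results rest on an independent training sample.

A \emph{training-time} attack perturbs the sample itself. Remark 4 of \cite{Source} treats the case in which each point is moved by at most $h$ according to a fixed rule. The moved points are still independent, so it is enough to certify the design at radius $r+h$. The same recipe is justified in \cite[Theorem 4]{Tao22} at the level of distributions. Actual attacks, however, are computed from the data set they corrupt, \cite{Huang21,Tao22}. Independence is then lost, and possibly no point is left untouched. Can the risk still be certified by adding robustness, and how much must be added?

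We measure the answer by an \emph{inflation factor} $\kappa$: the risk of the design at radius $r$ should be nearly as small as the best risk attainable at radius $r+\kappa h$. For a fixed rule, $\kappa=2$. Our contributions for adaptive attacks are the following.
\begin{itemize}
\item[\bf (i)] For $\kappa<d-2$, every algorithm needs a sample size that grows linearly with the number $b$ of bits in a data point, even for linear constraints (Theorem \ref{th:lower}). For Euclidean and sup-norm attacks in $\R^n$, every constant $\kappa$ leaves convex problems of fixed dimension that need a sample size linear in $n$ (Theorem \ref{th:norms}).
\item[\bf (ii)] A design that fixes one variable at a time admits a certificate valid against all adaptive attacks (Theorem \ref{th:bisection}). At $\kappa=2d+2$ the dependence on $b$ drops from linear to logarithmic (Theorem \ref{th:apriori}). The critical inflation factor is thus determined up to a factor of about two.
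\item[\bf (iii)] At $\kappa=3^d+1$ the data space plays no role at all (Theorem \ref{th:apriori}). Hence a finite amount of extra robustness always restores the characteristic property of the scenario approach, a sample size that depends on $d$ only.
\end{itemize}

The closest general result is due to Blanc and Valiant, \cite{BlaVal}. They reduce adaptive adversaries to non-adaptive ones by subsampling, at a cost in sample size that is polynomial in $b$, and show that their reduction cannot avoid such a dependence. A distribution-learning task that separates the two kinds of adversary under additive contamination is given in \cite{Lechner25}. Point (i) gives a separation for bounded perturbations of linear constraints, and points (ii) and (iii) show how to overcome it. Comparison with a larger radius is known as \emph{tolerance}, and is studied for clean training data in \cite{Ashtiani23,Bhatta23}. The rates for robust classification in \cite{MHS19,HanSha26} also assume clean data. Replacing a fraction of the points, as in \cite{Hanneke22}, is a different threat because most points remain intact.

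Section \ref{sec:setup} formulates the problem. The impossibility results are stated in Section \ref{sec:limits} and the certified designs in Section \ref{sec:design}. Sections \ref{sec:proof-lower} and \ref{sec:proof-upper} contain the proofs.

\section{Design from attacked data}
\label{sec:setup}

\subsection{Mathematical setup}

We use the framework of learning through optimization of \cite[Sections 4 and 5]{Source}. Data points belong to a metric space $(\Delta,\dist)$, and designs to a nonempty compact convex set $\Theta\subset\R^d$. A design $\theta$ is appropriate for $\delta$ if $f(\theta,\delta)\leq0$, where $f$ is convex and continuous in $\theta$. Nothing is assumed on the dependence of $f$ on $\delta$, except that the events we consider are measurable. A prescribed limit on a convex cost can be included in $\Theta$; see also Remark \ref{rem:cost}.

\begin{definition}[Adversarial risk]
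For $\rho\geq0$, let
$$
K_\rho(\delta):=\{\theta\in\Theta:\ f(\theta,\tilde\delta)\leq0\ \text{ for all $\tilde\delta$ with }\dist(\tilde\delta,\delta)\leq\rho\}.
$$
Given a probability $\prob$ on $\Delta$, the adversarial risk of $\theta$ at radius $\rho$ is $\Risk_\rho(\theta):=\prob\{\delta:\theta\notin K_\rho(\delta)\}$. \fin
\end{definition}

The sets $K_\rho(\delta)$ are compact and convex. By the triangle inequality,
\begin{equation}
\label{eq:triangle}
\dist(\delta,\delta')\leq h\quad\Longrightarrow\quad K_{\rho+h}(\delta')\subseteq K_\rho(\delta).
\end{equation}
Throughout, $r\geq0$ is the strength of the deployment-time attack and $h>0$ that of the training-time attack. The \emph{clean sample} $\delta_1,\ldots,\delta_N$ is drawn i.i.d.\ from an unknown $\prob$.

\begin{definition}[Adaptive attack]
An adaptive attack replaces the clean sample with an \emph{observed sample} $\delta'_1,\ldots,\delta'_N$ such that $\dist(\delta_i,\delta'_i)\leq h$ for every $i$. It may be randomized, and may depend on $\prob$ and on the whole clean sample. \fin
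\end{definition}

A design algorithm knows $\Delta,\Theta,f,r,h$ and maps the observed sample to a point $\hat\theta\in\Theta$. It may use private randomness and unlimited computation.

\begin{definition}[Inflation factor]
An algorithm achieves the inflation factor $\kappa$, with accuracy $\eps$ and confidence $1-\beta$, if for every $\prob$ and every adaptive attack
$$
\Risk_r(\hat\theta)\ \leq\ \min_{\theta\in\Theta}\Risk_{r+\kappa h}(\theta)+\eps
$$
holds with probability at least $1-\beta$. \fin
\end{definition}

The minimum exists because the risk is lower semicontinuous in $\theta$, by Fatou's lemma.

\subsection{The non-adaptive case}

Suppose that $\delta'_i$ is a fixed function of $\delta_i$. The observed points are then i.i.d.\ from some $\prob'$. Writing $\Risk'$ for the risk under $\prob'$, relation \eqref{eq:triangle} gives
$$
\Risk_r(\theta)\leq\Risk'_{r+h}(\theta)\leq\Risk_{r+2h}(\theta),
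$$
and the middle term can be certified as in \cite{Source}. In particular, if some design has zero risk at radius $r+2h$, the scenario program with constraints $\theta\in K_{r+h}(\delta'_i)$ is feasible. Standard scenario bounds, \cite{CalCam05,CamGar08}, then guarantee a small $\Risk_r$ with a sample size that does not depend on $\Delta$.

\section{The limits of robustification}
\label{sec:limits}

The first result shows that this conclusion fails for adaptive attacks, for every algorithm, and for all inflation factors up to about $d$.

\begin{theorem}
\label{th:lower}
Let $d\geq5$, $N\geq1$ and $r,h>0$. There exist a metric space $\Delta$ with at most $2^b$ points, where $b=d^3(N+d)$, a cube $\Theta\subset\R^d$ and a function $f$ affine in $\theta$ with the following property. For every algorithm there are a probability $\prob$ and an adaptive attack such that
\begin{itemize}
\item[(a)] some $\theta^\circ\in\Theta$ has $\Risk_{r+\kappa h}(\theta^\circ)=0$ for all $0\leq\kappa<d-2$;
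\item[(b)] $\Risk_r(\hat\theta)\geq1/2$ with probability at least $3/8$. \fin
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{sec:proof-lower}.
\end{proof}

Thus a factor $\kappa<d-2$ requires $N>b/d^3-d$. The failure is also invisible to the usual diagnostics. In the problem of the theorem, the point of least norm in $\bigcap_iK_{r+h}(\delta'_i)$ satisfies all the enlarged constraints and is determined by at most $d$ observations. A complexity-based certificate would report a risk that vanishes as $N$ grows.

\begin{remark}[the role of the two attacks]
For $h=0$ the scenario theory applies. For $r=0$ and affine $f$, the sets $\{\delta:f(\theta,\delta)>0\}$ have VC dimension at most $d+1$, and uniform convergence on the clean sample gives $\kappa=2$. For linear constraints, therefore, the factor $d$ arises only from the combination of the two attacks. \fin
\end{remark}

A metric space with $n$ points is isometric to a subset of $\R^n$ with the sup norm. Setting $f=-1$ outside this subset shows that Theorem \ref{th:lower} holds for sup-norm attacks, with $n$ exponential in $N$. The next result shows that, for any constant factor, a dimension linear in $N$ is already enough.

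\begin{theorem}
\label{th:norms}
Let $\kappa,r\geq0$ and $h>0$, and choose either the Euclidean norm or the sup norm. There are $d$ and $c>0$, depending only on $\kappa+r/h$, such that for every $N\geq1$ there is a problem with $\Theta\subset\R^d$ and $\Delta=\R^n$, $n\leq N/c$, with the following property. For every algorithm there are $\prob$ and an adaptive attack such that $\min_\theta\Risk_{r+\kappa h}(\theta)=0$, while $\Risk_r(\hat\theta)\geq1/2$ with probability at least $c$. \fin
\end{theorem}
\begin{proof}
See Section \ref{sec:proof-lower}.
\end{proof}

The problems in both theorems are badly conditioned. This is unavoidable: if $\Theta$ can be replaced by a grid with $e^{o(N)}$ points, a union bound over the grid defeats every attack. Like the scenario theory itself, the guarantees below make no assumption of this kind.

\section{Certified design}
\label{sec:design}

\subsection{Pilot designs and their complexity}

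Our algorithms correct a \emph{pilot design} $\bar\theta\in\Theta$. The pilot can be obtained from the observed sample in any way, for example by the relaxed program of \cite{Source}. Each algorithm has a \emph{depth} $L$, which is an even nonnegative integer.

\begin{definition}[Complexity at depth $L$]
Let $I:=\{i:\bar\theta\in K_{r+(L+1)h}(\delta'_i)\}$. The complexity of the pilot at depth $L$ is $s:=N-|I|$. \fin
\end{definition}

The algorithms have access to the nonempty convex sets
\begin{equation}
\label{eq:odd}
C_j:=\Theta\cap\bigcap_{i\in I}K_{r+jh}(\delta'_i),\qquad j=1,3,\ldots,L+1.
\end{equation}

\begin{definition}[Risk-bounding function]
Given $\beta\in(0,1)$, an integer $0\leq q<N$ and $H\geq0$, let
$$
\overline\eps(s;q,H):=\frac{s+\sqrt{2s\Lambda}+2\Lambda}{N-q},\qquad\Lambda:=q\ln(N+1)+H+\ln\frac1\beta .
$$
An algorithm is \emph{$(q,H)$-certified} if, for every $\prob$, $N>q$ and $\beta$, the following holds with probability at least $1-\beta$ over the clean sample: for all adaptive attacks and all pilots simultaneously, $\Risk_r(\hat\theta)\leq\overline\eps(s;q,H)$. \fin
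\end{definition}

When $\Lambda$ is small compared with $N$, the bound is close to the observable frequency $s/N$.

\subsection{Design by bisection}

Take $L=2d$, and fix in advance a bounded interval that contains all coordinates of all points of $\Theta$. For $k=1,\ldots,d$, proceed as follows.
\begin{itemize}
\item[1.] Compute the interval
$$
Y_k:=\{\theta_k:\ \theta\in C_{2(d-k)+1},\ \theta_1=\hat\theta_1,\ldots,\theta_{k-1}=\hat\theta_{k-1}\}.
$$
\item[2.] If $Y_k$ is a single point, call it $\hat\theta_k$ and set $\ell_k=0$. Otherwise, bisect the fixed interval repeatedly, keeping the half that contains $Y_k$, until a midpoint falls in $Y_k$. Call this midpoint $\hat\theta_k$, and let $\ell_k$ be the number of midpoints examined.
\end{itemize}
The procedure solves $2d$ convex programs with robust constraints.

\begin{theorem}
\label{th:bisection}
In every metric space $\Delta$, the design by bisection is well defined and is $(q,H)$-certified with
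$$
q=\frac{d(d+1)}2,\qquad H=2\sum_{k=1}^d\ln(\ell_k+2),
$$
where $\ell_1,\ldots,\ell_d$ are the values found in the run. \fin
\end{theorem}
\begin{proof}
See Section \ref{sec:proof-upper}.
\end{proof}

Describing $\hat\theta_k$ takes $\ell_k$ bits, but the certificate pays only for their logarithm. The reason is that the adversary can influence when the bisection stops, while the direction of every step is dictated by a few clean points.

\subsection{Sample sizes known in advance}

Theorem \ref{th:bisection} is an a posteriori result. For a priori guarantees, we say that the data have \emph{$b$ bits} if the observed points belong to a known set $\Delta'\subseteq\Delta$ with at most $2^b$ elements. Let $\lg x:=\lfloor\log_2x\rfloor+1$, and let $\lg^{(p)}$ be its $p$-th iterate.

\begin{theorem}
\label{th:apriori}
There are deterministic $(q,H)$-certified algorithms of depth $L$ in each of the following cases, where $M:=2^{d(b+1)}$.
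\begin{itemize}
\item[(a)] The data have $b$ bits, $L=0$, $q=0$ and $H=\ln M$.
\item[(b)] The data have $b$ bits, $p\geq1$ is any integer, $L=2^pd$, $q=2^pd^2$ and $H=d\ln(3^{p-1}\lg^{(p)}M)$.
\item[(c)] $\Delta$ is arbitrary, $L=3^d-1$, $q$ depends only on $d$, and $H=0$. \fin
\end{itemize}
\end{theorem}

\begin{corollary}
\label{cor}
Let the pilot minimize $s$, and let $\eps\in(0,1)$. Each algorithm of Theorem \ref{th:apriori} achieves the inflation factor $L+2$, with accuracy $\eps$ and confidence $1-2\beta$, when
$$
N\geq\frac C{\eps^2}\Big(q\ln\big(2+\frac q\eps\big)+H+\ln\frac1\beta\Big).
$$
Here $C$ is an absolute constant. \fin
\end{corollary}
\begin{proof}[Proof of Theorem \ref{th:apriori} and Corollary \ref{cor}]
See Section \ref{sec:proof-upper}.
\end{proof}

Part (a) is an elementary counting bound, included to show that Theorem \ref{th:lower} has the right dependence on $b$. Table \ref{tab} collects the results.

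\begin{table}[ht]
\centering
\begin{tabular}{|c|c|}
\hline
inflation factor & worst-case sample size \\ \hline
$2\leq\kappa<d-2$ & between $b/d^3-d$ and $O(db)$ \\
$\kappa=2d+2$ & $O(d^2\ln d+d\ln b)$ \\
$\kappa=4d+2$ & $O(d^2\ln d+d\ln\ln b)$ \\
$\kappa=3^d+1$ & a function of $d$ alone, for every $\Delta$ \\ \hline
\end{tabular}
\caption{Adaptive attacks, for $d\geq5$ and fixed small values of $\eps$ and $\beta$.}
\label{tab}
\end{table}

\begin{remark}[continuous data]
Suppose that $\Delta$ is a ball of radius $R$ in an $n$-dimensional normed space. Rounding the observed points to a net of mesh $\eta h$ gives $b=O(n\ln(2+R/(\eta h)))$ and replaces $h$ with $(1+\eta)h$. The factor $(1+\eta)(2d+2)$ is then achieved with a sample size logarithmic in $n$, to be compared with Theorem \ref{th:norms}. \fin
\end{remark}

\begin{remark}[what remains open]
We do not determine the critical factor within the range $[d-2,2d+2]$. For complete independence of $\Delta$, the gap between $d-2$ and $3^d+1$ is much wider. Theorem \ref{th:norms} does not give the sharp relation between $\kappa$ and $d$ for norm-bounded attacks. Finally, no claim of computational efficiency is made for the algorithms in Theorem \ref{th:apriori} or for the minimization of $s$. \fin
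\end{remark}

\section{Proof of Theorems \ref{th:lower} and \ref{th:norms}}
\label{sec:proof-lower}

\subsection{Some preliminary facts}

{\bf Rationale.} For Theorem \ref{th:lower} we build a graph whose vertices index the possible probabilities $\prob$. Each edge carries a hyperplane, and its two endpoints ask the design to lie on opposite sides. A data point closes about half of the edges. Closed edges impose their constraints, and open edges are the directions in which the point can be moved. If the degree is much larger than $2^N$, some edge is open in the whole sample. The adversary moves all points to the middle of this edge, and the algorithm must guess from which end they came.

The difficulty is to ensure that a very robust design exists. This requires each hyperplane to separate the two sides of its edge up to a distance of order $d$, in a finite graph whose average degree is arbitrarily large while $d$ stays fixed. We obtain the separation from a group of triangular matrices, and the finiteness from the classical F{\o}lner property of such groups.

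\medskip\noindent
{\bf Pairwise independent bits.} For every nonempty finite set $S$ there is a family $\Omega(S)$ of at most $4|S|$ maps $\omega:S\to\{0,1\}$ such that, for uniform $\omega$, the values $\omega(x)$ are uniform and pairwise independent. Indeed, inject $S$ into $\mathbb F_2^u$ with $u=\lceil\log_2|S|\rceil$ and take all affine maps to $\mathbb F_2$. We call $x$ \emph{open} in $\omega$ if $\omega(x)=1$, and \emph{closed} otherwise.

\subsection{Proof of Theorem \ref{th:lower}}

We assume that $d=2m-1$ is odd, so that $m\geq3$, and prove (a) for all $\kappa<d-1$. Even $d$ follows by adding an unused coordinate.

\medskip\noindent
{\bf The graph.} Name the standard basis of $\R^d$, in order, $e_1,e'_1,e_2,e'_2,\ldots,e'_{m-1},e_m$. For $\sigma\in\{0,1\}$ and $t\in\Z$, let $U_\sigma(t)$ be the linear map that acts by
\begin{equation}
\label{eq:shear}
e_j\mapsto e_j+te'_j+t^2e_{j+1},\qquad e'_j\mapsto e'_j+2te_{j+1}
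\end{equation}
for all $j<m$ with $j\equiv\sigma\pmod2$, and fixes the other basis vectors. Subscripts of $U$ are read modulo $2$. These are lower triangular integer matrices with unit diagonal. Direct substitution gives $U_\sigma(t)U_\sigma(t')=U_\sigma(t+t')$, so $U_\sigma(\Z)$ is an infinite cyclic group. It fixes $e_{1+\sigma}$.

Set $T=2^{N+4}$ and $D=3d^2T$. Let $E$ be the set of lower triangular integer matrices $g$ with unit diagonal and $|g_{il}|\leq D^{i-l}$ for $i>l$. The vertices of \emph{type} $\sigma$ are the cosets $gU_\sigma(\Z)$ with $g\in E$. Each $g\in E$ is an edge that joins $gU_0(\Z)$ to $gU_1(\Z)$. Let $V$ be the set of all vertices.

\begin{lemma}[Large average degree]
\label{lem:degree}
$|V|\leq2|E|/T$. \fin
\end{lemma}
\begin{proof}
For $g\in E$, $|t|\leq T$ and $i>l$, the $(i,l)$ entry of $gU_\sigma(t)$ has absolute value at most
$$
D^{i-l}+2TD^{i-l-1}+T^2D^{i-l-2}\leq(1+d^{-2})D^{i-l}.
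$$
The number of lower triangular integer matrices with unit diagonal that obey these bounds is at most $(1+d^{-2})^{d(d-1)/2}|E|\leq2|E|$. Each vertex contains at least $2T+1$ of them, and vertices of the same type are disjoint. Hence there are at most $|E|/T$ vertices of each type.
\end{proof}

To the vertex $a=gU_\sigma(\Z)$ we attach the design $v_a:=ge_{1+\sigma}$, which does not depend on the representative $g$. To the edge $g$ we attach the linear functional
$$
\phi_g(\theta):=\sum_{j=1}^m(-W)^{j-1}\langle e_j,g^{-1}\theta\rangle,
$$
where $W$ is a positive integer.

\begin{lemma}[Separation]
\label{lem:separation}
If $W$ is large enough, the following holds. Let $c$ be an endpoint of type $\sigma$ of the edge $g$, and let $a$ be joined to $c$ by a path of $k\leq m-2$ edges that does not use $g$. Then $(-1)^\sigma\phi_g(v_a)\geq1$. \fin
\end{lemma}
\begin{proof}
Let $g_1,\ldots,g_k$ be the edges of the path, starting from $c$, and put $g_0=g$. The edges $g_{i-1}$ and $g_i$ are distinct and share a vertex of type $\sigma+i-1$ modulo $2$. Hence $g_i=g_{i-1}U_{\sigma+i-1}(t_i)$ with $t_i\neq0$. If $\tau\in\{0,1\}$ is the type of $a$, then $\tau\equiv\sigma+k$ and
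$$
g^{-1}v_a=U_\sigma(t_1)U_{\sigma+1}(t_2)\cdots U_{\sigma+k-1}(t_k)\,e_{1+\tau}.
$$
Say that a vector has \emph{leading index} $j$ if its last nonzero coordinate is the one along $e_j$ and is positive. Suppose that $x$ has leading index $j<m$ and that $t\neq0$. By \eqref{eq:shear}, the coordinate of $U_j(t)x$ along $e_{j+1}$ is $t^2\langle e_j,x\rangle>0$, and the later coordinates vanish. So $U_j(t)x$ has leading index $j+1$.

The vector $e_{1+\tau}$ has leading index $1+\tau\equiv\sigma+k-1$. Since $1+\tau+k\leq m$, we can apply the previous observation $k$ times, from right to left. It follows that $g^{-1}v_a$ has leading index $1+\tau+k$. For large $W$, the number $\phi_g(v_a)$ is therefore a nonzero integer of sign $(-1)^{\tau+k}=(-1)^\sigma$. The graph is finite, so a single $W$ serves all cases.
\end{proof}

\noindent
{\bf The problem.} Let $\Theta$ be a cube that contains all the $v_a$, and let $\Omega=\Omega(E)$. For each $\omega\in\Omega$, form a weighted graph with the following nodes:
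\begin{itemize}
\item[-] a node $(a,\omega)$ for each $a\in V$;
\item[-] for each open edge $g$, a node $(g,\omega)$, linked with length $h$ to the nodes of both endpoints of $g$;
\item[-] for each closed edge $g$ and each endpoint $c$ of $g$, a leaf $(g,c,\omega)$, linked with length $r$ to $(c,\omega)$.
\end{itemize}
Let $\Delta$ be the set of all nodes, for all $\omega$, with the shortest-path distance truncated at $r+dh$. At a leaf $(g,c,\omega)$ with $c$ of type $\sigma$, set $f=1-(-1)^\sigma\phi_g(\theta)$. At all other nodes, set $f=-1$. We have $|\Delta|\leq4|E|(|V|+2|E|)\leq12|E|^2$ and $\log_2|E|\leq d^2+(d^3/6)\log_2D$. Therefore
$$
\log_2|\Delta|\leq4+2d^2+\frac{d^3}3(N+6+2\log_2d)\leq d^3(N+d).
$$

For $a\in V$, let $\prob_a$ be the law of $(a,\omega)$ for uniform $\omega$. Statement (a) holds for $\prob_a$ with $\theta^\circ=v_a$. Indeed, let $\kappa<d-1=2m-2$, and let the leaf $(g,c,\omega)$ be within distance $r+\kappa h$ of $(a,\omega)$. Then $a$ is joined to $c$ by a path of at most $m-2$ open edges. This path avoids the closed edge $g$, so $v_a$ satisfies the constraint of the leaf by Lemma \ref{lem:separation}.

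Call an endpoint $a$ of $g$, of type $\sigma$, \emph{wrong for $\theta$} if $(-1)^\sigma\phi_g(\theta)\leq0$. For every $\theta$ and $g$, at least one endpoint is wrong. If $a$ is wrong for $\theta$, then $\theta\notin K_r((a,\omega))$ whenever $g$ is closed in $\omega$. In this case $\Risk_r(\theta)\geq1/2$ under $\prob_a$.

\medskip\noindent
{\bf The attack.} Draw $a$ with probability $\deg(a)/(2|E|)$, and then a clean sample $(a,\omega_1),\ldots,(a,\omega_N)$ from $\prob_a$. Let $X$ be the number of edges at $a$ that are open in every $\omega_i$. If $X>0$, the adversary picks one such edge $g$ uniformly and presents $(g,\omega_1),\ldots,(g,\omega_N)$. If $X=0$, it does nothing. Given $a$, the variable $X$ has mean $\mu_a=2^{-N}\deg(a)$ and, by pairwise independence, variance at most $\mu_a$.

Compare this with an ideal experiment. Draw $g$ uniformly from $E$, let $a$ be a uniformly chosen endpoint of $g$, and draw $\omega_1,\ldots,\omega_N$ independently conditional on $g$ being open. Give $(g,\omega_1),\ldots,(g,\omega_N)$ to the algorithm. Given this input, the two endpoints are equally likely, so $a$ is wrong for $\hat\theta$ with probability at least $1/2$.

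In the ideal experiment, $(a,\omega_1,\ldots,\omega_N)$ has probability $X2^N|\Omega|^{-N}/(2|E|)$. This is $X/\mu_a$ times its probability in the actual experiment. In both, $g$ is conditionally uniform among the $X$ eligible edges. The total variation distance between the two experiments is thus
$$
\frac12\,\E\Big|\frac X{\mu_a}-1\Big|\leq\frac12\sqrt{\E\frac1{\mu_a}}=\frac12\sqrt{\frac{2^N|V|}{2|E|}}\leq\frac18,
$$
where we used Lemma \ref{lem:degree}. Hence $\Risk_r(\hat\theta)\geq1/2$ with probability at least $3/8$ in the actual experiment. The same is true conditional on some value of $a$, which proves (b). \qed

\subsection{Proof of Theorem \ref{th:norms}}

Put $\bar\kappa=\kappa+r/h$, and fix an integer $k\geq3$ with $k-1>4\bar\kappa^2$; then also $k-1>\bar\kappa$. Let $d=3^k$ and $Q=k2^{N+1}$. A \emph{word} is an element $y$ of $\{1,\ldots,Q\}^k$. Let $\omega=(\omega^1,\ldots,\omega^k)$ range over $\Omega(\{1,\ldots,Q\})^k$, and call $y$ open in $\omega$ if $y_j$ is open in $\omega^j$ for every $j$.

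\medskip\noindent
{\bf The embedding.} There is an injective map $(y,\omega)\mapsto\iota(y,\omega)\in\R^n$, with $n=O_k(N)$, that has two properties:
\begin{itemize}
\item[(E1)] pairs with the same $\omega$ whose words differ in one position are at distance at most $h$;
\item[(E2)] pairs with different $\omega$, or whose words differ in at least $k-1$ positions, are at distance greater than $\bar\kappa h$.
\end{itemize}
For the Euclidean norm, the Gilbert--Varshamov bound provides $Q$ binary strings of length $O(\ln Q)$ that pairwise differ in at least a quarter of their positions. After scaling, their distances lie in $[h/2,h]$. Encode $y$ by concatenating the strings of its symbols. Words that differ in at least $k-1$ positions are then at distance at least $\sqrt{k-1}\,h/2>\bar\kappa h$.

For the sup norm, use coordinates of the form $(h/2)\sum_j\chi_j(y_j)$, where all the values of $\chi_1,\ldots,\chi_k$ are independent random signs. On two words that differ in $u$ positions, such a coordinate differs by at most $uh$, with equality with probability at least $4^{-k}$. By a union bound, some choice of $\lceil2k4^k\ln Q\rceil+1$ coordinates attains equality for all pairs of words.

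In both cases, append the $O(k\ln Q)$ binary digits of the index of $\omega$, multiplied by $(\bar\kappa+1)h$.

\medskip\noindent
{\bf The problem.} Let $v(y):=\bigotimes_{j=1}^k(1,y_j,y_j^2)\in\R^d$, and let $\Theta$ be the convex hull of all the $v(y)$. Define
$$
Z(y,\omega):=\conv\{v(y'):\ y'\text{ is open in $\omega$ and differs from $y$ in at most $k-2$ positions}\}.
$$
Let $f(\theta,\iota(y,\omega))$ be the Euclidean distance from $\theta$ to $Z(y,\omega)$, or $1$ if this set is empty. Let $f=0$ outside the image of $\iota$. For a word $a$, let $\prob_a$ be the law of $\iota(a,\omega)$, where $\omega$ is uniform conditional on $a$ being open. By (E2), $\Risk_{r+\kappa h}(v(a))=0$ under $\prob_a$.

\medskip\noindent
{\bf The attack.} Draw $a$ uniformly, and then a clean sample $\iota(a,\omega_1),\ldots,\iota(a,\omega_N)$. Let $G_j$ be the set of symbols that are open in all of $\omega_1^j,\ldots,\omega_N^j$. The adversary draws a uniform position $J$, and forms a word $z$ by replacing $a_J$ with a uniform element of $G_J$. It presents the points $\iota(z,\omega_i)$, as (E1) allows.

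Every word is open with the same probability $2^{-k}$. Hence, given $\omega_1,\ldots,\omega_N$ and $J$, the word $a$ is uniform on $G_1\times\cdots\times G_k$, and so is $z$. It follows that $J$ is independent of $(z,\hat\theta)$. Moreover, the law of $(\omega_1^j,\ldots,\omega_N^j)$ is the uniform law reweighted by $|G_j|2^N/Q$. The probability that $z=a$ is therefore $\E[1/|G_J|]\leq2^N/Q=1/(2k)$.

Expanding the product defines linear functionals $\psi_0,\ldots,\psi_k$, which depend on $z$, such that
$$
\psi_j(v(y))=\prod_{i\leq j}(y_i-z_i)^2 .
$$
Call $j\in\{1,\ldots,k\}$ \emph{bad} if $\psi_j(\hat\theta)<\psi_{j-1}(\hat\theta)$ or $\psi_k(\hat\theta)\neq0$. Since $\psi_0=1$ on $\Theta$, some $j$ is bad. With probability at least $1/k-1/(2k)$, then, $J$ is bad and $z\neq a$.

Suppose that this happens, and draw a new point $\iota(a,\omega)$ from $\prob_a$. By pairwise independence, $z_J$ is closed in $\omega^J$ with probability $1/2$. In that case every word $y'$ in the definition of $Z(a,\omega)$ has $(y'_J-z_J)^2\geq1$, and it agrees with $z$ in some position. Hence $\psi_J\geq\psi_{J-1}$ and $\psi_k=0$ on $Z(a,\omega)$, so that $\hat\theta\notin Z(a,\omega)$. We conclude that $\Risk_r(\hat\theta)\geq1/2$ with probability at least $1/(2k)$, and the same is true conditional on some value of $a$. \qed

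\section{Proof of Theorems \ref{th:bisection} and \ref{th:apriori}}
\label{sec:proof-upper}

\subsection{Some preliminary facts}

Complete \eqref{eq:odd} with the sets defined by the clean sample,
$$
C_j:=\Theta\cap\bigcap_{i\in I}K_{r+jh}(\delta_i),\qquad j=0,2,\ldots,L.
$$
By \eqref{eq:triangle}, the two families interlace:
\begin{equation}
\label{eq:chain}
C_0\supseteq C_1\supseteq C_2\supseteq\cdots\supseteq C_{L+1}\ni\bar\theta.
\end{equation}

\noindent
{\bf Rationale.} The algorithm sees only the odd sets. We show that a decoder who sees only the even sets can reproduce its output, or a subset of $C_0$ that contains it, from a few optimal values and a short message. Each optimal value depends on a few clean points. The output is thus a compression of the clean sample, although the algorithm never sees that sample.

The next two lemmas are standard; see \cite{CalCam05} and \cite{LitWar86}, respectively.

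\begin{lemma}[Support constraints]
\label{lem:support}
Let $X$ be a compact convex set of dimension at most $k$, and let $g$ be convex and continuous on $X$. Let $K_i$, $i\in I$, be finitely many closed convex sets with a common point in $X$. There is $J\subseteq I$ with $|J|\leq k$ such that the minimum of $g$ over $X\cap\bigcap_{i\in J'}K_i$ is the same for all $J'$ with $J\subseteq J'\subseteq I$. \fin
\end{lemma}
\begin{proof}
Let $\gamma$ be the minimum for $J'=I$. The convex sets $X\cap\{g<\gamma\}$ and $X\cap K_i$, $i\in I$, have no common point. By Helly's theorem, the same is true of at most $k+1$ of them, and these must include the first. Let $J$ index the others.
\end{proof}

\begin{lemma}[Compression]
\label{lem:compression}
Fix $q<N$ and a countable set of messages $\mu$, with numbers $H(\mu)\geq0$ such that $\sum_\mu e^{-H(\mu)}\leq1$. Fix a decoder that maps any list of at most $q$ points and any message to a subset of $\Theta$. With probability at least $1-\beta$, the following holds for all $J\subseteq\{1,\ldots,N\}$ with $|J|\leq q$, all $\mu$ and all $s$. If the set $Z$ decoded from $(\delta_i)_{i\in J}$ and $\mu$ is contained in $K_r(\delta_i)$ for at least $N-s$ indices $i$, then $\Risk_r(\theta)\leq\overline\eps(s;q,H(\mu))$ for every $\theta\in Z$. \fin
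\end{lemma}
\begin{proof}
Fix $J$ and $\mu$, and condition on $(\delta_i)_{i\in J}$. Among $N-q$ fixed indices outside $J$, the number $X$ of those with $Z\not\subseteq K_r(\delta_i)$ is binomial with mean $y=(N-q)\prob\{\delta:Z\not\subseteq K_r(\delta)\}$. By Chernoff's bound, $X\geq y-\sqrt{2y\Lambda}$ except with probability at most $e^{-\Lambda}=\beta e^{-H(\mu)}(N+1)^{-q}$. This inequality implies $\sqrt y\leq\sqrt X+\sqrt{2\Lambda}$, and hence $y\leq X+\sqrt{2X\Lambda}+2\Lambda$. Under the hypothesis of the lemma, $X\leq s$. Also, $\Risk_r(\theta)\leq y/(N-q)$ for $\theta\in Z$. Sum the exceptional probabilities over $\mu$ and over the at most $(N+1)^q$ sets $J$.
\end{proof}

Any $Z\subseteq C_0$ satisfies the hypothesis of the lemma, with $s$ the complexity of the pilot. The decoders below return the empty set on inputs for which their instructions cannot be carried out. At step $k$ of a coordinate-wise algorithm, the \emph{slice} of a set is its intersection with $\{\theta_1=\hat\theta_1,\ldots,\theta_{k-1}=\hat\theta_{k-1}\}$.

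\subsection{Proof of Theorem \ref{th:bisection}}

At step $k$, write $j=2(d-k)+1$. The slice of $C_{j+2}$ is nonempty: for $k=1$ it contains the pilot, and for $k>1$ this is the statement $\hat\theta_{k-1}\in Y_{k-1}$. By \eqref{eq:chain}, the slices of $C_{j+1}$ and $C_j$ are nonempty too, so $Y_k$ is a nonempty compact interval. If it has positive length, the bisection stops, since the retained halves contain $Y_k$ and their lengths tend to zero. At the end, $\hat\theta\in C_1\subseteq C_0$.

Let $z_k$ be the minimum of $\theta_k$ over the slice of the even set $C_{j+1}$. By \eqref{eq:chain}, $z_k\in Y_k$. By Lemma \ref{lem:support}, $z_k$ is determined by $\hat\theta_1,\ldots,\hat\theta_{k-1}$ and at most $d-k+1$ clean points. Let $J\subseteq I$ collect the indices of these points over all $k$, so that $|J|\leq d(d+1)/2$.

The decoder receives $(\delta_i)_{i\in J}$ and the message $(\ell_1,\ldots,\ell_d)$. Having recovered the first $k-1$ coordinates, it computes $z_k$ with $J$ in place of $I$. If $\ell_k=0$, then $\hat\theta_k=z_k$. Otherwise, the first $\ell_k-1$ midpoints lie outside $Y_k$, so the half that contains $Y_k$ is always the half that contains $z_k$. The decoder repeats the bisection with $z_k$ as its target, and the $\ell_k$-th midpoint is $\hat\theta_k$. Since $\sum_{\ell\geq0}(\ell+2)^{-2}<1$, Lemma \ref{lem:compression} applies with $Z=\{\hat\theta\}$ and $H=2\sum_k\ln(\ell_k+2)$. \qed

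\subsection{Proof of Theorem \ref{th:apriori}, parts (a) and (b)}

For (a), output the point of least Euclidean norm in $C_1\subseteq C_0$. By Lemma \ref{lem:support} and the uniqueness of such points, it is determined by at most $d$ elements of $\Delta'$. It thus belongs to a fixed set of at most $(2^b+1)^d\leq M$ designs. Use its index as the message in Lemma \ref{lem:compression}.

For (b), we bisect ranks instead of values, and then apply the same idea to the stopping times. Recursing on depths in a binary tree is borrowed from the private interior-point algorithm of \cite{BNSV15}. Fixing one coordinate at a time over a finite set of candidates is used in \cite{BMNS19,KMST20}, also in differential privacy. Those works control the change of one data point; here all points change, and the interlacing \eqref{eq:chain} is what we use instead.

\begin{lemma}[Selection]
\label{lem:selection}
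Let $\mathcal V$ be a totally ordered set with at most $M$ elements, and let $p\geq1$. Given nonempty intervals $Y_1\supseteq\cdots\supseteq Y_{2^p}$ of $\mathcal V$, one can select an element of $Y_1$ from the odd-indexed intervals alone, in such a way that it can be recovered from the even-indexed intervals and one of $3^{p-1}\lg^{(p)}M$ messages. \fin
\end{lemma}
\begin{proof}
The \emph{search} for an interval $Y$ proposes the lower median of $\mathcal V$. It stops if the proposal lies in $Y$, and otherwise continues among the elements on the side of $Y$. Let $\ell_i\leq\lg M$ be the number of proposals in the search for $Y_i$. For $i<j$, the searches for $Y_i$ and $Y_j$ agree until the former stops. In particular, $\ell_1\leq\cdots\leq\ell_{2^p}$.

For $p=1$, select the last proposal of the search for $Y_1$. It is recovered from $Y_2$ and the message $\ell_1$.

For $p>1$, write $u=2^p$. The intervals $[\ell_i,\ell_{u-i}]$, $i=1,\ldots,u/2$, of $\{1,\ldots,\lg M\}$ are nonempty and nested, and the $i$-th depends only on intervals whose index has the parity of $i$. By induction, the odd intervals select some $\ell\in[\ell_1,\ell_{u-1}]$ that is recovered from the even intervals and one of $3^{p-2}\lg^{(p)}M$ messages.

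Consider at most three candidates in the search for $Y_{u-1}$: the $\ell$-th proposal and, among the earlier ones, the nearest to $Y_{u-1}$ on its left and on its right. The search for $Y_u$ gives the same candidates. One of them lies in $Y_1$. This is clear if $\ell=\ell_1$. If $\ell>\ell_1$, the $\ell_1$-th proposal lies in $Y_1\setminus Y_{u-1}$, and the candidate on the same side lies between this proposal and $Y_{u-1}$, hence in $Y_1$. Select the first candidate that lies in $Y_1$, and add its number to the message.
\end{proof}

At step $k=1,\ldots,d$, write $j=2^p(d-k)$. We maintain that the slice of $C_{j+2^p+1}$ is nonempty, which holds for $k=1$ because of the pilot. Intersect $\Theta$ with at most $d$ sets $K_{r+(j+2^p+1)h}(\delta)$, $\delta\in\Delta'$, in all possible ways. Let $\mathcal V$ be the set of minima of $\theta_k$ over the nonempty slices of these intersections. It has at most $M$ elements, and it depends on the data only through $\hat\theta_1,\ldots,\hat\theta_{k-1}$.

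For $i=1,\ldots,2^p$, let $Y_i$ consist of the elements of $\mathcal V$ that are $k$-th coordinates of points in the slice of $C_{j+i}$. These are nested intervals of $\mathcal V$. They are nonempty because, by Lemma \ref{lem:support}, they contain the minimum of $\theta_k$ over the slice of $C_{j+2^p+1}$. Select $\hat\theta_k\in Y_1$ by Lemma \ref{lem:selection}. The new slice of $C_{j+1}$ is nonempty, as the next step requires, and at the end $\hat\theta\in C_1\subseteq C_0$.

Each of the $2^{p-1}$ even intervals of a step is determined by a minimum and a maximum, hence by at most $2d$ clean points. A decoder thus recovers $\hat\theta$, one coordinate after another, from at most $2^pd^2$ clean points and one of $(3^{p-1}\lg^{(p)}M)^d$ messages. Lemma \ref{lem:compression} concludes the proof. \qed

\subsection{Proof of Theorem \ref{th:apriori}, part (c)}

We now dispense with the message. The decoder will not recover $\hat\theta$, but a polytope around it. Let $\pi_k$ be the projection on the first $k$ coordinates. A \emph{query} to $C_j$ specifies $0\leq k<d$ and $x\in\pi_k(C_j)$, and returns
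$$
\tau_j(x):=\max\{\theta_{k+1}:\ \theta\in C_j,\ \pi_k(\theta)=x\}.
$$

\begin{lemma}[Interlaced polytopes]
\label{lem:polytopes}
Let $C_0\supseteq\cdots\supseteq C_{3^d-1}$ be nonempty compact convex sets in $\R^d$. There are two fixed deterministic procedures, one querying only even sets and the other only odd sets, that return polytopes $B_0$ and $B_1$, respectively, with
$$
\emptyset\neq B_1\subseteq B_0\subseteq C_0.
$$
The number of queries is bounded by a function of $d$. \fin
\end{lemma}
\begin{proof}
For $k=0,\ldots,d$ and $m=3^{d-k}$, we construct nonempty polytopes in $\R^k$ such that
\begin{equation}
\label{eq:stage}
\pi_k(C_{m-1})\supseteq B_0\supseteq B_1\supseteq\cdots\supseteq B_m.
\end{equation}
Each $B_i$ is computed by the procedure with the parity of $i$, and its number of vertices is bounded in terms of $d$. For $k=0$, every $B_i$ is the one-point space $\R^0$. For $k=d$, relation \eqref{eq:stage} is the claim.

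Assume \eqref{eq:stage} for some $k<d$, and write $m=3n$. For $i=0,\ldots,2n$ and $x\in B_i$, let
$$
w_i(x):=\min\Big\{\sum_v\lambda_v\,\tau_{m-1-i}(v):\ \lambda_v\geq0,\ \sum_v\lambda_v=1,\ \sum_v\lambda_vv=x\Big\},
$$
where $v$ ranges over the vertices of $B_i$. These queries are legitimate by \eqref{eq:stage}, and $m-1-i$ has the parity of $i$. The function $w_i$ is convex. Since $\pi_{k+1}(C_{m-1-i})$ is convex and contains the points $(v,\tau_{m-1-i}(v))$,
\begin{equation}
\label{eq:graph}
(x,w_i(x))\in\pi_{k+1}(C_{m-1-i})\subseteq\pi_{k+1}(C_{n-1})\qquad\text{for all }x\in B_i.
\end{equation}
For $i<2n$, this gives $w_i\leq\tau_{m-1-i}\leq\tau_{m-2-i}$ on $B_i$. Take $x\in B_{i+1}$ and an optimal representation $x=\sum_v\lambda_vv$ for $w_{i+1}(x)$. By the convexity of $w_i$,
\begin{equation}
\label{eq:monotone}
w_{i+1}(x)=\sum_v\lambda_v\tau_{m-2-i}(v)\geq\sum_v\lambda_vw_i(v)\geq w_i(x).
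\end{equation}
For $i=0,\ldots,n$, define
$$
B'_i:=\conv\{(x,y):\ x\in B_{2n+i},\ w_i(x)\leq y\leq w_{2n-i}(x)\}.
$$
All of $w_0,\ldots,w_{2n}$ are defined on $B_{2n}$, and they are ordered there by \eqref{eq:monotone}. Hence the sets $B'_i$ are nonempty and decrease with $i$. By \eqref{eq:graph}, $B'_0\subseteq\pi_{k+1}(C_{n-1})$. The indices $i$, $2n-i$ and $2n+i$ have the same parity, so $B'_i$ is computed by the right procedure.

It remains to count vertices. Suppose that each $B_i$ has at most $u$ of them. The graph of $w_i$ is the union of the lower faces of a polytope with at most $u$ vertices, and there are at most $2^u$ such faces. The intersection of one face with a cylinder $B_l\times\R$ is a polytope whose number of vertices is bounded in terms of $u$ and $d$. The set $B'_i$ is the convex hull of the graphs of $w_i$ and $w_{2n-i}$ over $B_{2n+i}$, that is, of at most $2^{u+1}$ such polytopes. This completes the induction. Stage $k$ makes at most $(2n+1)u$ queries, so their total number is bounded as well.
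\end{proof}

Apply the lemma to \eqref{eq:chain}, and let $\hat\theta$ be the lexicographically least vertex of $B_1$. By Lemma \ref{lem:support}, the answer to each query of the even procedure is determined by at most $d$ clean points. Let $J\subseteq I$ collect their indices, so that $|J|$ is bounded by a number $q$ that depends only on $d$. The decoder runs the even procedure with $J$ in place of $I$. By induction on the order of the queries, it asks the same queries and obtains the same answers, so it returns $B_0$. Since $\hat\theta\in B_0\subseteq C_0$, Lemma \ref{lem:compression} applies with a single message. \qed

\begin{remark}[preserving the cost of the pilot]
\label{rem:cost}
Let $c(\theta)$ be a convex continuous cost. Define $I$ and $s$ at depth $2L+2$ instead of $L$, and let $\gamma_j:=\min_{C_j}c$, which is nondecreasing in $j$ and at most $c(\bar\theta)$. The sets $C_j\cap\{c\leq\gamma_{2L+2-j}\}$, $j=0,\ldots,L+1$, are nonempty and nested, and each depends only on sets with the parity of $j$. An optimal value over any of their slices is determined by at most $2d$ points, $d$ of which fix the cost level. The proofs of Theorems \ref{th:bisection} and \ref{th:apriori} therefore apply to this chain, with $q$ at most tripled and $M$ squared. The resulting design also satisfies $c(\hat\theta)\leq c(\bar\theta)$. \fin
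\end{remark}

\subsection{Proof of Corollary \ref{cor}}

Let $\theta^\circ$ minimize $\Risk_{r+(L+2)h}$, and let $\alpha$ be the minimum. By \eqref{eq:triangle} and the choice of the pilot, $s$ is at most the number of indices $i$ with $\theta^\circ\notin K_{r+(L+2)h}(\delta_i)$. By Hoeffding's inequality, with probability at least $1-\beta$ we have $s/N\leq\alpha+\sqrt{\ln(1/\beta)/(2N)}$ for all attacks. For $N\geq2q$,
$$
\overline\eps(s;q,H)\leq\frac sN+\frac{2q}N+2\sqrt{\frac{2\Lambda}N}+\frac{4\Lambda}N .
$$
If $C$ is large enough, the stated condition on $N$ makes the right-hand side at most $\alpha+\eps$. A union bound with the event of Theorem \ref{th:apriori} gives the result. \qed

\begin{thebibliography}{99}

\bibitem{Ashtiani23}
H.~Ashtiani, V.~Pathak, and R.~Urner.
Adversarially robust learning with tolerance.
In \emph{Algorithmic Learning Theory}, 2023. arXiv:2203.00849.

\bibitem{BMNS19}
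A.~Beimel, S.~Moran, K.~Nissim, and U.~Stemmer.
Private center points and learning of halfspaces.
In \emph{Conference on Learning Theory}, 2019.

\bibitem{Bhatta23}
R.~Bhattacharjee, M.~Hopkins, A.~Kumar, H.~Yu, and K.~Chaudhuri.
Robust empirical risk minimization with tolerance.
In \emph{Algorithmic Learning Theory}, 2023. arXiv:2210.00635.

\bibitem{BlaVal}
G.~Blanc and G.~Valiant.
Adaptive and oblivious statistical adversaries are equivalent.
arXiv:2410.13548, 2024.

\bibitem{BNSV15}
M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan.
Differentially private release and learning of threshold functions.
In \emph{Foundations of Computer Science}, 2015.

\bibitem{Cal26}
G.~C. Calafiore.
Simultaneous risk certification and robustness to distributional shift for scenario decisions.
arXiv:2612.41884.

\bibitem{CalCam05}
G.~C. Calafiore and M.~C. Campi.
Uncertain convex programs: randomized solutions and confidence levels.
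\emph{Mathematical Programming}, 102:25--46, 2005.

\bibitem{Source}
M.~C. Campi, A.~Car\`e, L.~G. Crespo, S.~Garatti, and F.~A. Ramponi.
Risk analysis and design against adversarial actions.
arXiv:2505.01130, 2025.

\bibitem{CamGar08}
M.~C. Campi and S.~Garatti.
The exact feasibility of randomized solutions of uncertain convex programs.
\emph{SIAM Journal on Optimization}, 19:1211--1230, 2008.

\bibitem{CareCamGar26}
A.~Car\`e, M.~C. Campi, and S.~Garatti.
Scenario approach with post-design certification of user-specified properties.
arXiv:2602.15568, 2026.

\bibitem{GarCam22}
S.~Garatti and M.~C. Campi.
Risk and complexity in scenario optimization.
\emph{Mathematical Programming}, 191:243--279, 2022.

\bibitem{Hanneke22}
S.~Hanneke, A.~Karbasi, M.~Mahmoody, I.~Mehalel, and S.~Moran.
On optimal learning under targeted data poisoning.
In \emph{Neural Information Processing Systems}, 2022. arXiv:2210.02713.

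\bibitem{HanSha26}
S.~Hanneke and A.~Shaeiri.
Adversarially robust PAC learning with optimal VC rates.
arXiv:2609.24260, 2026.

\bibitem{Huang21}
H.~Huang, X.~Ma, S.~M. Erfani, J.~Bailey, and Y.~Wang.
Unlearnable examples: making personal data unexploitable.
In \emph{International Conference on Learning Representations}, 2021.

\bibitem{KMST20}
H.~Kaplan, Y.~Mansour, U.~Stemmer, and E.~Tsfadia.
Private learning of halfspaces: simplifying the construction and reducing the sample complexity.
In \emph{Neural Information Processing Systems}, 2020. arXiv:2004.07839.

\bibitem{Lechner25}
T.~Lechner, A.~Bie, and G.~Kamath.
On the learnability of distribution classes with adaptive adversaries.
arXiv:2509.05137, 2025.

\bibitem{LitWar86}
N.~Littlestone and M.~K. Warmuth.
Relating data compression and learnability.
Technical report, University of California, Santa Cruz, 1986.

\bibitem{MHS19}
O.~Montasser, S.~Hanneke, and N.~Srebro.
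VC classes are adversarially robustly learnable, but only improperly.
In \emph{Conference on Learning Theory}, 2019.

\bibitem{Tao22}
L.~Tao, L.~Feng, H.~Wei, J.~Yi, S.-J. Huang, and S.~Chen.
Can adversarial training be manipulated by non-robust features?
In \emph{Neural Information Processing Systems}, 2022. arXiv:2201.13329.

\end{thebibliography}

\end{document}
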